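# Optimal detection of collective anomalies in quantum data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum anomaly detection asks whether quantum data deviate from a normal state that is known only through examples. We determine the limits of this task for two kinds of collective anomaly, and attain both with one measurement. Its gate count is polynomial in the number of systems measured and logarithmic in their dimension. First, we compare a fixed number of batches of proportional sizes, prepared in arbitrary unknown states on a separable Hilbert space. We give a single-letter formula, in sandwiched Rényi divergences of order below one, for the optimal exponent of missed detection at all but countably many false-alarm exponents. Optimality is over all detectors, in the worst case over a common change of basis. Second, we consider $M$ sources that are independently anomalous with probability $M^{-b}$, where $1/2<b<1$. In fixed finite dimension, and for a full-rank normal state, detection has a sharp threshold at $c_*\log M$ copies per source. The constant $c_*$ is given by sandwiched Rényi divergences of order between one and two, and it is attained without knowing either state or $b$.

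## I. Introduction

Quantum devices produce data in the form of quantum states, and these data have to be monitored for faults. Often no classical description of the normal state is available. One can obtain a description by tomography [1], but the cost grows exponentially with the number of qubits.

Liu and Rebentrost [2] proposed to detect anomalies directly on the quantum data. They gave quantum versions of kernel principal component analysis and the one-class support vector machine, using resources logarithmic in the dimension $d$. Later work has developed spectral scores that are calibrated on the average normal state [3]. These algorithms evaluate a chosen proximity measure. They do not tell us which proximity measure is best, or how small the errors can be made. Collective anomalies, which show up only in a collection of data, were left open in [2].

In this paper we answer these questions for two models. In the *batch* model, a test batch is compared with a training batch, or several unlabelled batches are compared with one another. In the *sparse* model, a few faulty sources are hidden among very many normal ones. The classical counterparts are Gutman's theorem [4] and the Ingster–Donoho–Jin detection boundary [5–7].

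Both problems are solved by a single statistic, a ratio of dimensions of representations of symmetric groups. It is measured with controlled swaps, and needs neither state-preparation unitaries nor a kernel matrix. Its false-alarm guarantee holds for every normal state in every dimension. For batches it attains the optimal trade-off of error exponents, in the worst case over a common change of basis (Theorem 1). For sparse anomalies it attains the exact detection threshold, in fixed dimension and for a full-rank normal state (Theorem 2).

Several earlier results are close to ours.

- Measuring Young diagrams goes back to spectrum estimation [8] and universal hypothesis testing [9]. The diagrams of the separate and pooled samples were used in [10,11] to test whether unknown states are equal, at constant error.
- Hayashi [12] found the exponent with which a test built for a *known* finite-dimensional state accepts another state. This is the inner supremum of our Eq. (5) for a single batch, and Appendix C uses a version of his calculation. Related universal and composite tests appear in [13–15].
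- Locating anomalies among pure states is studied in [16].
- Our sparse threshold uses the strong converse exponent of Mosonyi and Ogawa [17].

To our knowledge, the optimal trade-off for an unknown normal state, its validity in infinite dimension, and the quantum sparse threshold are new.

Section II recalls the classical results. Sections III and IV treat batch and sparse anomalies, and Section V discusses what remains open. Proofs are in the appendices. Logarithms are natural, $H$ is the Shannon entropy, $h$ is the binary entropy and $D$ is the relative entropy.

## II. Collective anomalies in classical data

### A. Anomalous batches

Suppose $N$ letters from a finite alphabet arrive in $K$ batches, with proportions $a_j$ and empirical distributions $q_j$. The data are normal if all batches come from the same unknown distribution. Gutman's test [4] raises an alarm when

$$
H\Big(\sum_j a_jq_j\Big)-\sum_j a_jH(q_j)>r . \tag{1}
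$$

Its false-alarm probability decays with exponent $r$ for every normal distribution. Among tests with this guarantee, it has the best exponent of missed detection against every alternative at once. Knowing the alternative in advance therefore brings no advantage.

### B. Sparse anomalies

Suppose instead that each of $M$ observations is anomalous with probability $M^{-b}$. For $b>1/2$, averaging the observations is ineffective. Detection is then possible once the signal in each observation exceeds a sharp threshold, and the higher criticism test finds this threshold by scanning over tail counts [5–7]. We use the same scanning idea in Section IV.

## III. Batch anomaly detection

Let $\mathcal H$ be a separable Hilbert space, of finite or infinite dimension $d$. We receive $K\ge2$ batches of sizes $m_1,\dots,m_K$, with $N=\sum_jm_j$. Normal data are in the state $\tau^{\otimes N}$ for some unknown $\tau$. Anomalous data are in the state

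$$
\Omega=\rho_1^{\otimes m_1}\otimes\cdots\otimes\rho_K^{\otimes m_K},
$$

where the $\rho_j$ are also unknown.

For $K=2$ the first batch is the training set. Its members need not be identical: single copies of states drawn independently from an ensemble behave as copies of the ensemble average. For larger $K$ the task is unsupervised.

A *detector* is an operator $0\le R\le\mathbf 1$ representing the alarm. It has *level* $\varepsilon$ if $\operatorname{tr}R\tau^{\otimes N}\le\varepsilon$ for every state $\tau$. Since no basis is singled out, we define its miss probability as

$$
\beta(R)=\sup_{U}\operatorname{tr}\big[(\mathbf 1-R)\,U^{\otimes N}\Omega\,U^{\dagger\otimes N}\big], \tag{2}
$$

where $U$ ranges over unitaries on $\mathcal H$.

### A. Algorithm using resources logarithmic in $d$

The irreducible representations of the symmetric group $S_N$ are labelled by Young diagrams $\nu$ with $N$ boxes. Write $f^\nu$ for their dimensions, and $t_k(\nu)$ for the number of boxes below the first $k$ rows. Put $\Gamma_k=(N+1)^{k^2}$.

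The detector $R_\varepsilon$ has three steps.

1. For each batch $j$, measure the diagram $\lambda^j$ associated with permutations of that batch.
2. Measure the diagram $\nu$ associated with permutations of all $N$ systems. This commutes with step 1.
3. Raise an alarm if $W>B(\nu)/\varepsilon$, where

$$
W=\frac{f^\nu}{f^{\lambda^1}\cdots f^{\lambda^K}},\qquad
B(\nu)=\min_{k\ge1}\ \Gamma_k^{K}\,K^{t_k(\nu)}\binom{N}{t_k(\nu)} . \tag{3}
$$

For diagrams with a bounded number of rows, $N^{-1}\log W$ approximates the left side of Eq. (1), with normalised diagrams in place of empirical distributions. It is thus an empirical Holevo quantity. The factor $B$ pays for the number of rows actually observed, so no bound on $d$ or on the rank is needed.

**Proposition 1.** *In any dimension, $\operatorname{tr}R_\varepsilon\omega\le\varepsilon$ for every permutation-invariant state $\omega$ of the $N$ systems, including entangled states. In particular $R_\varepsilon$ has level $\varepsilon$.*

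The proof is in Appendix A.

Steps 1 and 2 can be performed by generalised phase estimation, using the quantum Fourier transform over the symmetric group [18,19]. The data are touched only by controlled permutations. For finite $d$ and precision $\eta$, the gate count is $\operatorname{poly}(N,\log(1/\eta))\log d$. Step 3 takes polynomial time by the hook length formula.

### B. Optimal trade-off between the two errors

We use the sandwiched Rényi divergence [20,21],

$$
D_\alpha(\rho\|\tau)=\frac1{\alpha-1}\log\operatorname{tr}\Big(\tau^{\frac{1-\alpha}{2\alpha}}\rho\,\tau^{\frac{1-\alpha}{2\alpha}}\Big)^{\alpha}. \tag{4}
$$

For weights $a_j>0$ summing to one, define

$$
E(r)=\inf_{\tau}\ \sup_{0<\alpha<1}\ \frac{1-\alpha}{\alpha}\Big[\sum_{j=1}^K a_jD_\alpha(\rho_j\|\tau)-r\Big], \tag{5}
$$

where $\tau$ ranges over states of finite rank. This function is nonnegative and nonincreasing. It is finite, as one sees by taking a pure $\tau$ that overlaps every $\rho_j$. We write $E(r+)$ and $E(r-)$ for its one-sided limits.

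**Theorem 1.** *Fix $K\ge2$, $r>0$, and arbitrary states $\rho_1,\dots,\rho_K$ on a separable Hilbert space. Let $N\to\infty$ with $m_j/N\to a_j>0$, and put $\varepsilon=e^{-Nr}$.*

*(a) The detector of Eq. (3) satisfies*
$$\liminf_N-\tfrac1N\log\beta(R_\varepsilon)\ge E(r+).$$

*(b) Every sequence of detectors $R^{(N)}$ of level $\varepsilon$ satisfies*
$$\limsup_N-\tfrac1N\log\beta(R^{(N)})\le E(r-).$$

*(c) If the supports of the $\rho_j$ span a space of finite dimension $k$, then for every $N$, with $a_j=m_j/N$,*

$$
\beta(R_\varepsilon)\le\Gamma_k^{K+1}\exp\Big[-N\,E\Big(r+\tfrac{K+1}{N}\log\Gamma_k\Big)\Big]. \tag{6}
$$

The bounds in (a) and (b) coincide except at countably many $r$. They coincide at every $r>0$ when $d$ is finite and the $\rho_j$ have full rank. One detector, which depends on none of the states, is therefore optimal against all of them. No assumption on rank, entropy or energy enters (a) or (b).

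The converse rests on the fact that averaging over bases makes any detector block diagonal in $(\lambda^1,\dots,\lambda^K,\nu)$. The level constraint then forces it to accept every block with few rows and small $W$ (Appendices B and C). For achievability, we dominate the accepted blocks by tests built for individual states $\tau$. We then show that $W$ is stable under discarding a small fraction of the systems, which removes the dependence on dimension (Appendix D).

In finite dimension, $E(r)>0$ exactly when $r$ is below the Holevo quantity

$$
\chi=\sum_ja_jD(\rho_j\|\bar\rho),\qquad\bar\rho=\sum_ja_j\rho_j .
$$

This identifies an operationally optimal proximity measure for mixed states. It is the threshold false-alarm exponent below which misses can still be made exponentially rare.

### C. Pure states and comparison with tomography

For two pure states, Eq. (5) can be evaluated in closed form. Call a detector *local* if it uses separate measurements on the two batches, with unlimited classical communication. This includes every method based on tomography.

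**Proposition 2.** *Let $K=2$, $m_1=m_2$, and let $\rho_1,\rho_2$ be pure with fidelity $F=\operatorname{tr}\rho_1\rho_2<1$. Put $y_0=(1-\sqrt F)/2$.*

*(a) For $r<h(y_0)$, let $y<y_0$ solve $h(y)=r$. Then*

$$
E(r)=y\log\frac y{y_0}+(1-y)\log\frac{1-y}{1-y_0}. \tag{7}
$$

*(b) For qubits, every sequence of local detectors of level $e^{-Nr}$ has $\beta\to1$ if*
$$r>\log2-h\big(\tfrac{1+\sqrt{1-F}}2\big).$$

The proof is in Appendix E. As $F\to1$, the ratio of $\chi=h(y_0)$ to the bound in (b) grows like $\frac12\log\frac1{1-F}$. Joint processing of training and test data thus has an unbounded advantage, already for qubits.

For orthogonal states, Eq. (7) gives $E(r)=\log2-r$. A detector that knew the two states could measure in their common eigenbasis and never miss, at level $2^{-N}$. Unlike in Gutman's theorem, ignorance of the alternative has a price, even when the states commute. The reason is that the minimising $\tau$ in Eq. (5) has coherence between the two states.

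## IV. Sparse anomaly detection

We now consider big quantum data, where $M$ sources each supply only $n$ copies of their state. Under normal operation all sources emit the same unknown state. Under the alternative, each source independently emits $\sigma$ with probability $\theta=M^{-b}$, and emits $\rho$ otherwise. We must decide whether anomalous sources are present. There is no trusted training set.

### A. Algorithm using a number of copies logarithmic in $M$

Divide the sources into $J=\lfloor M/(2n^2+n+1)\rfloor$ disjoint groups. In each group we measure $W$ twice, with $K=2$ and $N=n^2+n$, using different sources each time.

- The *trial* compares all $n$ copies from one source with a reference batch made of one copy from each of $n^2$ other sources.
- The *control* compares a batch of $n$ copies with a batch of $n^2$ copies, where every copy comes from a different source.

For each integer $0\le y\le N$, let $T_y$ and $T'_y$ count the trials and controls with $W\ge e^y$. Raise an alarm if, for some $y$,

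$$
T_y-T'_y>\log M\,\sqrt{T_y+T'_y}. \tag{8}
$$

Under normal operation, trials and controls are independent and identically distributed. Conditioned on the unordered pair of outcomes in each group, $T_y-T_y'$ is a sum of at most $T_y+T'_y$ independent random signs. By Hoeffding's inequality, the false-alarm probability is at most

$$
(N+1)\,e^{-(\log M)^2/2} \tag{9}
$$

for every normal state in every dimension. When $n=O(\log M)$, each measurement involves $O(\log^2M)$ systems and $\operatorname{polylog}(M)\log d$ gates.

### B. The detection threshold

**Theorem 2.** *Fix a finite dimension, a full-rank state $\rho$, a state $\sigma\ne\rho$, and $b\in(1/2,1)$. Let $n=\lceil c\log M\rceil$ with $c>0$, let $M\to\infty$, and define*

$$
c_*=\max_{1<\alpha\le2}\ \frac{\alpha b-1}{(\alpha-1)D_\alpha(\sigma\|\rho)} . \tag{10}
$$

*(a) If $c>c_*$, both error probabilities of the test (8) tend to zero.*

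*(b) If $c<c_*$, the trace distance between the anomalous data and $\rho^{\otimes nM}$ tends to zero. No measurement can then do asymptotically better than guessing, even with knowledge of $\rho$, $\sigma$ and $b$.*

The proof is in Appendix F. In contrast with the batch model, ignorance of the states does not change the threshold.

## V. Discussion

One proximity measure is optimal for both kinds of collective anomaly considered here. It applies to mixed states, needs only samples, and has a false-alarm guarantee that requires no calibration. Sandwiched Rényi divergences of order below one govern anomalous batches, and those of order between one and two govern sparse anomalies.

The logarithmic dependence on $d$ concerns gates. The number of copies must in general depend on the states, since even testing against the maximally mixed state needs $\Omega(d)$ copies [22]. Equation (6) shows that the dimension of the joint support can replace $d$.

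Two extensions remain open. One is the sparse threshold when the dimension grows with $M$. The other is a normal class consisting of several distinct unknown states, for which the natural comparison measurements no longer commute.

## Appendix A: Preliminaries and the false-alarm bound

We use standard representation theory [23]. Write $\boldsymbol\lambda=(\lambda^1,\dots,\lambda^K)$, $f^{\boldsymbol\lambda}=\prod_jf^{\lambda^j}$, and $Y=\prod_jS_{m_j}$. Schur–Weyl duality and restriction to $Y$ give

$$
\mathcal H^{\otimes N}=\bigoplus_\nu V_\nu\otimes S^\nu,\qquad
S^\nu|_Y=\bigoplus_{\boldsymbol\lambda}\mathbb C^{c^\nu_{\boldsymbol\lambda}}\otimes S^{\boldsymbol\lambda}. \tag{A1}
$$

Let $P_\nu$ and $P_{\boldsymbol\lambda}$ be the isotypic projectors, and let $\Pi_{\boldsymbol\lambda\nu}=P_{\boldsymbol\lambda}P_\nu$. Let $\ell(\nu)$ be the number of rows of $\nu$, and put $\bar\nu=\nu/|\nu|$.

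For diagrams of a fixed size at most $N$ with at most $k$ rows, and with $V_\nu$ taken over $\mathbb C^k$,

$$
\Gamma_k^{-1}e^{|\nu|H(\bar\nu)}\le f^\nu\le e^{|\nu|H(\bar\nu)},\qquad
\sum_\nu(\dim V_\nu)^2\le\Gamma_k . \tag{A2}
$$

For the first bound see [12, Lemma 7]. The sum in the second is the dimension of a symmetric power of $\mathbb C^{k^2}$.

If $A\ge0$ has eigenvalues $\xi_1\ge\dots\ge\xi_k$, and $s_\nu$ is the Schur polynomial, then

$$
\operatorname{tr}P_\nu A^{\otimes|\nu|}=f^\nu s_\nu(\xi),\qquad
\xi^\nu\le s_\nu(\xi)\le\dim V_\nu\;\xi^\nu , \tag{A3}
$$

where $\xi^\nu=\prod_i\xi_i^{\nu_i}$.

Finally, let $L$ be a subgroup of index $I$ in a finite group $G$. If an irreducible representation $X$ of $L$ occurs in an irreducible representation $V$ of $G$, Frobenius reciprocity gives

$$
\dim X\le\dim V\le I\dim X. \tag{A4}
$$

Hence restricting $V$ to $L$, or inducing $X$ to $G$, produces at most $I$ irreducible summands.

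*Proof of Proposition 1.* A permutation-invariant state is maximally mixed on each $S^\nu$. Thus $\Pr(\boldsymbol\lambda\mid\nu)=c^\nu_{\boldsymbol\lambda}/W$, and

$$
\mathbb E[W\mid\nu]=\sum_{\boldsymbol\lambda}c^\nu_{\boldsymbol\lambda}. \tag{A5}
$$

By Markov's inequality it suffices to bound this sum, which is the number of irreducible summands of $S^\nu|_Y$, by $B(\nu)$.

Fix $k$ and put $t=t_k(\nu)$. Split $\nu$ into its first $k$ rows $\nu^+$ and the remaining rows $\nu^-$. By the Littlewood–Richardson rule, $S^\nu$ occurs in the representation induced from $S^{\nu^+}\otimes S^{\nu^-}$.

By Mackey's formula, the restriction of this induced representation to $Y$ is a direct sum over tuples $(u_j)$ with $\sum_ju_j=t$. Each term is obtained by restricting $S^{\nu^+}\otimes S^{\nu^-}$ to $L=\prod_j(S_{m_j-u_j}\times S_{u_j})$ and inducing to $Y$. The indices $[Y:L]$ sum to $\binom Nt$.

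The restriction of $S^{\nu^-}$ has at most $K^t$ summands, by (A4). The summands in the restriction of $S^{\nu^+}$ involve only diagrams with at most $k$ rows. Splitting $Kk$ variables into $K$ sets of $k$ shows that their number is at most

$$
s_{\nu^+}(1^{Kk})\le\dim\operatorname{Sym}^{N-t}(\mathbb C^{Kk}\otimes\mathbb C^k)\le\Gamma_k^K .
$$

Induction multiplies the number of summands by at most $[Y:L]$. The total is therefore at most $\Gamma_k^KK^t\binom Nt$. ∎

## Appendix B: Comparison with an arbitrary detector

**Lemma 1.** *Let $R$ have level $\varepsilon$. In any dimension and for every $k$,*

$$
\beta(R)\ge\tfrac12\Pr\nolimits_\Omega\big[\ell(\nu)\le k,\ \ 2\varepsilon\Gamma_kW\le1\big]. \tag{B1}
$$

*If $d$ is finite, then also*

$$
\operatorname{tr}R\Omega\le\Gamma_d\ \mathbb E_\Omega\min\{1,\varepsilon\Gamma_dW\}. \tag{B2}
$$

*Proof.* Suppose first that $d$ is finite. Let $\bar R$ be the average of $R$ over conjugation by $U^{\otimes N}$ and by $Y$. It has level $\varepsilon$, and $\operatorname{tr}(\mathbf 1-\bar R)\Omega\le\beta(R)$. By Schur's lemma,

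$$
\bar R=\bigoplus_{\nu,\boldsymbol\lambda}\mathbf 1_{V_\nu}\otimes R_{\boldsymbol\lambda\nu}\otimes\mathbf 1_{S^{\boldsymbol\lambda}} .
$$

Let $\ell(\nu)\le k$, and take $\tau$ with spectrum $\bar\nu$. By (A2) and (A3), the outcome $\nu$ has probability at least $1/\Gamma_k$ in the state $\tau^{\otimes N}$. Given this outcome, the alarm probability is at least $\operatorname{tr}R_{\boldsymbol\lambda\nu}/W$. Hence

$$
\|R_{\boldsymbol\lambda\nu}\|\le\varepsilon\Gamma_kW. \tag{B3}
$$

On every block in the event of (B1) we therefore have $\mathbf 1-\bar R\ge1/2$, which proves (B1).

In infinite dimension, keep $N$ fixed and compress $R$ to increasing finite-dimensional subspaces. Apply (B1) to the normalised truncations of the $\rho_j$. These converge in trace norm, so the inequality passes to the limit.

For (B2) we use an argument of post-selection type [24]. Given a vector $v$, let $T$ be the Haar average of $U^{\otimes N}|v\rangle\langle v|U^{\dagger\otimes N}$. Its rank is at most $\sum_\nu(\dim V_\nu)^2\le\Gamma_d$. Since $T$ commutes with every $U^{\otimes N}$, its inverse on its support satisfies

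$$
\langle v|T^{-1}|v\rangle=\operatorname{tr}T^{-1}T\le\Gamma_d .
$$

Thus $|v\rangle\langle v|\le\Gamma_dT$. By linearity, $\Omega$ is at most $\Gamma_d$ times its own Haar average. Hence $\operatorname{tr}R\Omega\le\Gamma_d\operatorname{tr}\bar R\Omega$, and (B3) finishes the proof. ∎

## Appendix C: Lower bound on the miss probability

Put $s=(1-\alpha)/\alpha$, and define

$$
g_s(\rho\|\tau)=-(1+s)\log\operatorname{tr}\big(\tau^{s/2}\rho\,\tau^{s/2}\big)^{1/(1+s)} .
$$

For states this equals $sD_\alpha(\rho\|\tau)$, and it is nonnegative by Hölder's inequality. We use the same formula for subnormalised $\rho$. Then $E=\inf_\tau E_\tau$, where

$$
E_\tau(r)=\sup_{s>0}\Big[\sum_ja_jg_s(\rho_j\|\tau)-sr\Big].
$$

For $\tau$ of rank at most $k$, introduce the positive operator

$$
Z_\tau=\tau^{\otimes N}\sum_{\boldsymbol\lambda}e^{\sum_jm_jH(\bar\lambda^j)}P_{\boldsymbol\lambda}.
$$

It commutes with every $\Pi_{\boldsymbol\lambda\nu}$ and vanishes on blocks with $\ell(\nu)>k$.

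**Lemma 2.** *For $s>0$ and possibly subnormalised $\rho_j$,*

$$
\operatorname{tr}\Omega Z_\tau^s\le\Gamma_k^K\exp\Big[-\sum_jm_jg_s(\rho_j\|\tau)\Big]. \tag{C1}
$$

*Moreover, $N^{-1}\log\operatorname{tr}\Omega Z_\tau^s$ converges to $\Lambda(s)=-\sum_ja_jg_s(\rho_j\|\tau)$.*

*Proof.* The trace factorises over batches. By (A3), a batch of size $m$ in the state $\rho$ contributes

$$
\sum_\lambda e^{smH(\bar\lambda)}f^\lambda s_\lambda(\xi),
$$

where $\xi$ lists the $k$ largest eigenvalues of $\tau^{s/2}\rho\tau^{s/2}$. If $\xi=0$, both claims are trivial. Otherwise let $w$ be the probability vector proportional to $\xi^{1/(1+s)}$. Then

$$
e^{(1+s)mH(\bar\lambda)}\xi^\lambda=\exp\big[-mg_s(\rho\|\tau)-(1+s)mD(\bar\lambda\|w)\big].
$$

The upper bounds in (A2) and (A3) give (C1). The lower bounds give the limit, on keeping one diagram with $\bar\lambda\to w$ and support inside that of $w$. ∎

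*Proof of Theorem 1(b).* Fix $0<r_0<r_1<r_2<r$, and a state $\tau$ of rank $k$ with $E_\tau(r_0)<\infty$.

On the block $\nu$, each eigenvalue of $\tau^{\otimes N}$ has multiplicity at least $f^\nu$, so it is at most $1/f^\nu$. With (A2) this gives $Z_\tau\le\Gamma_k^K/W$ on each block. For large $N$, the event $Z_\tau\ge e^{-Nr_2}$ therefore implies the event in (B1). It remains to bound its probability from below.

The function $\Lambda$ is convex, being a limit of cumulant generating functions. It is differentiable for $s>0$, because $\tau^{s/2}\rho_j\tau^{s/2}$ is analytic in $s$ and has constant rank.

Tilt the distribution of $Z_\tau$ by $Z_\tau^s$. As in the Gärtner–Ellis theorem [25], differentiability implies that $N^{-1}\log Z_\tau$ converges to $\Lambda'(s)$ in tilted probability. Undoing the tilt gives, whenever $\Lambda'(s)\ge-r_1$,

$$
\limsup_N-\tfrac1N\log\Pr\nolimits_\Omega[Z_\tau\ge e^{-Nr_2}]\le s\Lambda'(s)-\Lambda(s). \tag{C2}
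$$

The concave function $-\Lambda(s)-sr_1$ is at most $E_\tau(r_0)-s(r_1-r_0)$, so it tends to $-\infty$. There are two cases.

- If it has a maximum at some $s>0$, then $\Lambda'(s)=-r_1$ there. The right side of (C2) is then at most $E_\tau(r_0)$.
- Otherwise it is decreasing, so $\Lambda'(s)\ge-r_1$ for all $s$. For $s\le1$ the right side of (C2) is at most $E_\tau(r_0)+s(\Lambda'(1)+r_1)$, and we let $s\to0$.

In both cases the miss exponent is at most $E_\tau(r_0)$. Take the infimum over $\tau$ and let $r_0\uparrow r$. ∎

We also verify the two finite-dimensional statements made after Theorem 1.

Suppose $\rho_j\ge\kappa\mathbf 1$ for all $j$, with $\kappa>0$. Then $g_s(\rho_j\|\tau)\le\log(1/\kappa)$ for all $s$ and $\tau$. The convex nonincreasing functions $E_\tau$ are thus uniformly bounded on $[0,\infty)$, and hence uniformly Lipschitz away from $r=0$. Their infimum $E$ is continuous for $r>0$.

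Next, $D_\alpha$ increases to $D$ as $\alpha\uparrow1$ [20]. Taking $\tau=\bar\rho$ gives $E(r)=0$ for $r\ge\chi$. By lower semicontinuity and compactness, $\min_\tau\sum_ja_jD_\alpha(\rho_j\|\tau)$ tends to $\min_\tau\sum_ja_jD(\rho_j\|\tau)=\chi$. This gives $E(r)>0$ for $r<\chi$.

## Appendix D: Upper bound on the miss probability

The detector $R_\varepsilon$ commutes with $U^{\otimes N}$, so the supremum in Eq. (2) plays no role for it.

### 1. States with finite-dimensional support

**Lemma 3.** *Let the $\rho_j$ be possibly subnormalised and supported on a subspace of dimension $k$. For every real $x$,*

$$
\operatorname{tr}\big[\Omega\,\mathbf 1\{W\le e^x\}\big]\le\Gamma_k^{K+1}\sup_\tau\inf_{s>0}\exp\Big[s(x+\log\Gamma_k)-\sum_jm_jg_s(\rho_j\|\tau)\Big],
$$

*where $\tau$ ranges over states on that subspace.*

*Proof.* Work on the subspace and fix $\nu$. For a unitary $U$, put $\tau_U=U\operatorname{diag}(\bar\nu)U^\dagger$. Let $Q_U$ project onto the highest weight vector of $V_\nu$, rotated by $U$, tensored with $S^\nu$. Then

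$$
P_\nu=\dim V_\nu\int Q_U\,dU .
$$

The projector $Q_U$ commutes with $P_{\boldsymbol\lambda}$, and $\tau_U^{\otimes N}$ equals $e^{-NH(\bar\nu)}$ on its range. On the range of $Q_UP_{\boldsymbol\lambda}$, (A2) therefore gives $Z_{\tau_U}\ge1/(\Gamma_kW)$. Hence, for every $s>0$,

$$
Q_U\,\mathbf 1\{W\le e^x\}\le(\Gamma_ke^xZ_{\tau_U})^s .
$$

Apply (C1) and optimise $s$ separately for each $U$. Then integrate over $U$ and sum over $\nu$, using $\sum_\nu\dim V_\nu\le\Gamma_k$. ∎

Under the assumption of Theorem 1(c) we have $t_k(\nu)=0$, so $B(\nu)\le\Gamma_k^K$. Lemma 3 with $x=Nr+K\log\Gamma_k$ proves Eq. (6).

### 2. Discarding a few systems

Remove $u_j$ systems from batch $j$, and use primes for quantities defined on the remaining systems. The primed and unprimed measurements need not commute. They nevertheless satisfy the following bound, which does not involve the dimension.

**Lemma 4.** *If $\Pi_{\boldsymbol\lambda\nu}(\Pi'_{\boldsymbol\lambda'\nu'}\otimes\mathbf 1)\ne0$, then $\nu'\subseteq\nu$ and*
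$$W'\le W\prod_j\binom{m_j}{u_j}.$$

*Proof.* Resolve the identity on the removed systems into their own projectors $\Pi''_{\boldsymbol\mu\zeta}$. For some $(\boldsymbol\mu,\zeta)$ we have $\Pi_{\boldsymbol\lambda\nu}(\Pi'_{\boldsymbol\lambda'\nu'}\otimes\Pi''_{\boldsymbol\mu\zeta})\neq0$.

Each of these two factors is a product of mutually commuting isotypic projectors, which we may reorder. It follows that

$$
P_{\lambda^j}(P_{\lambda'^j}\otimes P_{\mu^j})\ne0\ \text{ for all } j,\qquad P_\nu(P_{\nu'}\otimes P_\zeta)\ne0 .
$$

The second relation implies $\nu'\subseteq\nu$. Applying (A4) to these relations, and to $\Pi''_{\boldsymbol\mu\zeta}\neq0$, gives

$$
f^{\lambda^j}\le\binom{m_j}{u_j}f^{\lambda'^j}f^{\mu^j},\qquad
f^\nu\ge f^{\nu'}f^\zeta\ge f^{\nu'}\prod_jf^{\mu^j}.
$$

Dividing proves the claim. ∎

In particular, for every $w>0$ we have the inclusion of projectors

$$
\mathbf 1\{W\le w\}\le\mathbf 1\Big\{W'\le w\prod_j\tbinom{m_j}{u_j}\Big\}\otimes\mathbf 1 . \tag{D1}
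$$

### 3. Arbitrary states

*Proof of Theorem 1(a).* Fix $0<\delta<1/4$. For a projector $\Theta$ of finite rank $k$,

$$
\rho_j\le\rho_j^{\rm in}+\rho_j^{\rm out},\qquad
\rho_j^{\rm in}=(1+\delta)\Theta\rho_j\Theta,\qquad
\rho_j^{\rm out}=(1+\delta^{-1})\Theta^\perp\rho_j\Theta^\perp .
$$

Expanding the tensor product gives $\Omega\le\sum_T\Omega_T$, where $T$ is the set of positions carrying an "out" factor. Let $u_j$ count these positions in batch $j$. Call $T$ *small* if $u_j\le\delta m_j$ for every $j$.

Put $\gamma=\max_j\operatorname{tr}\rho_j^{\rm out}$, which can be made arbitrarily small by enlarging $\Theta$. For $\gamma\le1$, the terms that are not small have total trace at most $4^N\gamma^{\delta\min_jm_j}$. Choose $\Theta$, independently of $N$, so that this is at most $e^{-NE(r)}$ for large $N$.

Now let $T$ be small, and discard the systems in $T$. On the support of $\Omega_T$, the remaining diagram $\nu'$ has at most $k$ rows. Lemma 4 then gives $t_k(\nu)\le\delta N$, so

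$$
B(\nu)\le\Gamma_k^KK^{\delta N}e^{Nh(\delta)} .
$$

We also have $\prod_j\binom{m_j}{u_j}\le e^{Nh(\delta)}$. By (D1), the weight of a miss in $\Omega_T$ is at most the weight of the event $W'\le e^x$, where

$$
x=N\big(r+2h(\delta)+\delta\log K\big)+K\log\Gamma_k .
$$

Apply Lemma 3 to the operators $\Theta\rho_j\Theta$ on the remaining systems. For $\tau$ supported in $\Theta$,

$$
g_s(\Theta\rho_j\Theta\|\tau)=g_s(\rho_j\|\tau)\ge0 .
$$

For large $N$, the remaining batch sizes are at least $(1-2\delta)a_jN$. Consequently

$$
\operatorname{tr}(\mathbf 1-R_\varepsilon)\Omega_T\le(1+\delta)^N\,\Gamma_k^{K+1}\,e^{-(1-2\delta)NE(r_\delta)},
$$

where

$$
r_\delta=\frac{r+2h(\delta)+\delta\log K+\delta}{1-2\delta}.
$$

There are at most $e^{Nh(\delta)}$ small sets. The miss exponent is therefore at least

$$
\min\big\{E(r),\ (1-2\delta)E(r_\delta)-\delta-h(\delta)\big\}.
$$

This tends to $E(r+)$ as $\delta\to0$. ∎

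## Appendix E: Pure states

*Proof of Proposition 2(a).* For pure $\rho_j$ we have $g_s(\rho_j\|\tau)=-\log\operatorname{tr}\rho_j\tau^s$. The nonzero eigenvalues of $\bar\rho$ are $1-y_0$ and $y_0$. Let $1-z$ be the largest eigenvalue of $\tau$. Concavity of the logarithm and von Neumann's trace inequality give

$$
\tfrac12\sum_jg_s(\rho_j\|\tau)\ge-\log\big[(1-y_0)(1-z)^s+y_0z^s\big].
$$

Choose the phases of the two state vectors so that their overlap is nonnegative. For any $z\in[0,1]$, the right side is attained by the state with eigenvalues $1-z$ and $z$ on their normalised sum and difference.

Subtract $sr$ and take the supremum over $s$. By Lagrange duality, the result is the minimum of the binary relative entropy $D(y\|y_0)$ subject to

$$
-(1-y)\log(1-z)-y\log z\le r .
$$

Some $z$ satisfies this constraint exactly when $h(y)\le r$. Minimising over $y$ gives Eq. (7). ∎

*Proof of Proposition 2(b).* For a local detector, both $R$ and $\mathbf 1-R$ have positive partial transpose. The same holds for the average $\bar R$ of Appendix B. Apply time reversal to the qubits of the second batch. This turns $\bar R$ into an $SU(2)$-invariant operator $0\le R'\le\mathbf 1$, and turns each pure test state into its orthogonal state.

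The product of the two symmetric subspaces is multiplicity free, so $R'$ acts there as a scalar $R'_\nu$ for each $\nu$. Normal pure data become a pair of orthogonal states, for which $\nu$ has probability $f^\nu/\binom N{N/2}$. The level constraint gives

$$
R'_\nu\le e^{-Nr}2^N/f^\nu .
$$

The anomalous data become a pair with fidelity $1-F$. Their squared total spin, divided by $N^2$, has variance $O(1/N)$. Hence $\bar\nu_1\to(1+\sqrt{1-F})/2$ in probability. By (A2) and the assumption on $r$, $R'_\nu\to0$ in probability. Thus $\operatorname{tr}\bar R\Omega\to0$ and $\beta(R)\to1$. ∎

## Appendix F: The sparse threshold

Put

$$
\Psi(\alpha)=(\alpha-1)D_\alpha(\sigma\|\rho),\qquad \Phi(\alpha)=1-\alpha b+c\Psi(\alpha).
$$

The function $\Psi$ is convex and differentiable for $\alpha\ge1$ [17], and $\Psi(1)=0$. If $c<c_*$, then $\Phi$ is negative somewhere in $(1,2]$. If $c>c_*$, it is positive throughout $[1,2]$.

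### 1. Impossibility below the threshold

Let $\mathcal F$ be the root fidelity between $\rho^{\otimes n}$ and $(1-\theta)\rho^{\otimes n}+\theta\sigma^{\otimes n}$. It is attained by a measurement [26]. Let $p$ and $q$ be the outcome distributions of this measurement on $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. With $\xi=\theta(q/p-1)$,

$$
2(1-\mathcal F)=\sum p\,(\sqrt{1+\xi}-1)^2 .
$$

Where $\xi<0$, the square is at most $\theta^2$. Elsewhere it is at most $\min\{\xi,\xi^2\}\le(\theta q/p)^\alpha$ for $1\le\alpha\le2$. Data processing for $D_\alpha$ [20,21] gives

$$
2(1-\mathcal F)\le\theta^2+\theta^\alpha e^{n\Psi(\alpha)} .
$$

Choose $\alpha$ with $\Phi(\alpha)<0$. Since $b>1/2$, we obtain $M(1-\mathcal F)\to0$. The root fidelity $\mathcal F^M$ of the full data tends to one, which proves Theorem 2(b). ∎

### 2. Detection above the threshold

We use the following theorem of Mosonyi and Ogawa [17]. For $x>0$, put

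$$
\Delta(x)=\sup_{\alpha>1}\frac{(\alpha-1)x-\Psi(\alpha)}{\alpha}.
$$

For every $\eta>0$ and all large $n$, there is a test $Q_n$ with

$$
\operatorname{tr}Q_n\rho^{\otimes n}\le e^{-n(x-\eta/2)},\qquad
\operatorname{tr}Q_n\sigma^{\otimes n}\ge e^{-n(\Delta(x)+\eta/2)}. \tag{F1}
$$

**Choice of $x$.** Let $\alpha_0$ minimise $\Phi$ on $[1,2]$, and set $x=\alpha_0\Psi'(\alpha_0)-\Psi(\alpha_0)$. Convexity gives $x\ge\Psi'(1)=D(\sigma\|\rho)>0$ and

$$
\Delta:=\Delta(x)=(\alpha_0-1)\Psi'(\alpha_0)-\Psi(\alpha_0).
$$

The tangent to $\Phi$ at $\alpha_0$ is at least $\Phi(\alpha_0)>0$ on $[1,2]$. Evaluating it at the two endpoints gives

$$
1-b-c\Delta>0,\qquad1-2b+c(x-2\Delta)>0. \tag{F2}
$$

**A useful threshold for $W$.** Let $p_y$ and $q_y$ be the probabilities of $W\ge e^y$ in the states $\rho^{\otimes n^2}\otimes\rho^{\otimes n}$ and $\rho^{\otimes n^2}\otimes\sigma^{\otimes n}$. Appendix A gives $p_y\le\Gamma_d^2e^{-y}$. To bound $q_y$ from below, we construct an auxiliary detector, used only in this proof.

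Since $\rho$ has full rank, it has a neighbourhood in which every state satisfies $\tau\le e^{\eta/2}\rho$. Tomography on $n^2$ copies gives a test $A_n$ that accepts $\rho$ with probability tending to one. By Hoeffding's inequality, we can arrange that it accepts each state outside the neighbourhood with probability at most $e^{-\kappa n^2}$, for some $\kappa>0$ and all large $n$.

For large $n$, the detector $A_n\otimes Q_n$ therefore has level $e^{-n(x-\eta)}$. Its alarm probability on $\rho^{\otimes n^2}\otimes\sigma^{\otimes n}$ is at least $e^{-n(\Delta+\eta)}$.

Apply (B2) to this detector. Since $W\ge1$,

$$
\min\{1,e^{-nx}W\}\le e\sum_{y=0}^{\lfloor nx\rfloor}e^{y-nx}\,\mathbf 1\{W\ge e^y\}.
$$

As $\Gamma_d$ is polynomial in $n$, some integer $0\le y\le nx$ satisfies

$$
q_y\ge e^{nx-y}\,e^{-n(\Delta+3\eta)} .
$$

This $y$ is among the thresholds scanned in Eq. (8), because $q_y>0$ and $W\le2^N$. It satisfies

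$$
q_y\ge e^{-n(\Delta+3\eta)},\qquad q_y^2\ge p_y\,e^{n(x-2\Delta-7\eta)} .
$$

Choose $\eta$ small and use $J=M^{1-o(1)}$. By (F2), there is $\delta>0$ such that, for large $M$,

$$
J\theta q_y\ge M^\delta,\qquad J\theta^2q_y^2\ge M^\delta p_y . \tag{F3}
$$

Since $J\theta^2\le1$ and $q_y\le1$, we also have $q_y\ge M^\delta p_y$.

**Trials and controls.** A single copy from a source has the state $\tilde\rho=(1-\theta)\rho+\theta\sigma$. Full rank gives $(1-\theta)\rho\le\tilde\rho\le(1+C\theta)\rho$ for a constant $C$, and $N\theta\to0$.

A trial therefore has $W\ge e^y$ with probability $(1+O(N\theta))(p_y+\theta q_y)$. A control does so with probability $(1+O(N\theta))p_y$. Using $q_y\ge M^\delta p_y$, we get

$$
\mathbb E(T_y-T'_y)=(1+o(1))J\theta q_y .
$$

All trials and controls are independent. By (F3), both $\operatorname{Var}(T_y-T_y')$ and $\mathbb E(T_y+T'_y)$ are

$$
O\big(J(p_y+\theta q_y)\big)=O\big(M^{-\delta}(J\theta q_y)^2\big).
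$$

The inequalities of Chebyshev and Markov show that (8) holds with probability tending to one. Together with Eq. (9), this proves Theorem 2(a). ∎
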